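# ASYMPTOTICALLY SHARP LIMITS ON THE BARRIER UPDATE FOR POWER DIRECTIONS IN MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study the full-Newton step interior-point method generated by $\psi(t)=t^p$ for monotone linear complementarity problems of size $n$, started on the central path and run with a constant update parameter $\theta$. We ask how large $\theta$ can be if the iterates must stay positive on every problem. For all $p\ge\frac12$ and $n\ge3$, the answer lies within absolute constant factors of
$$\min\Big\{\frac1p,\ \sqrt{\frac{2\log(1+2p)}{pn}}\Big\}.$$
The ratio tends to one as $p\to\infty$, uniformly in $n$, and in this limit we also find the lower-order terms. The factor $p^3\sqrt n$ in the earlier iteration bound for this family is thereby replaced by $p+\sqrt{pn/\log(1+2p)}$.

*Keywords:* interior-point method, monotone linear complementarity problem, algebraic transformation, worst-case analysis

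*Classification:* 90C51, 90C33, 65K05

## 1. INTRODUCTION

The monotone linear complementarity problem (LCP) contains linear optimization (LO) and convex quadratic programming. Among the interior-point methods that solve it, those with full Newton steps are the simplest [4, 11]. They use no line search, so their speed depends only on the direction and on the fraction $\theta$ by which the barrier parameter is reduced.

Darvay [1] obtained new directions by applying a function $\psi$ to the centering equation before linearizing it, and he analyzed $\psi(t)=\sqrt t$. Kheirfam and Nasrollahi [5] treated the powers $\psi(t)=t^p$ for LO, with
$$\theta=\frac1{((4p-1)^3-10p)\sqrt n}$$
for integers $2p\ge3$. For monotone LCP, Grimes and Achache [2] took $p=\frac52$ and $\theta=\frac1{35\sqrt{2n}}$. Illés, Rigó and Török [3] gave one analysis for a whole class of functions $\psi$. Lee and Yun [6] extended it to infeasible methods and observed numerically an abrupt breakdown when $\theta$ is enlarged. The theorems in these works give sufficient conditions on $\theta$.

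Menniche, Zaoui and Benterki [7] infer from the formula of [5] that large exponents are slow. They propose $p=\frac53$ with $\theta=\frac1{9\sqrt n}$, and they also report successful runs for $p=\frac53$ and $p=\frac52$ with $\theta$ as large as $0.9$. This leads to a question that does not seem to have been asked: *how much of the restriction on $\theta$ is caused by the exponent, and how much by the analysis?*

Call $\theta$ *safe* if the iterates stay positive for every monotone LCP of size $n$ and every starting point on its central path. Put
$$\theta_p=\frac1p-\frac1{4p^2},\qquad G(\theta)=\frac{pn\theta^2}{2}-2p\theta-\log(2p\log p),\qquad \Theta=\min\Big\{\frac1p,\sqrt{\frac{2\log(1+2p)}{pn}}\Big\}, \tag{1}$$
where $G$ is used only for large $p$. We prove the following for $n\ge3$.

- For every $p\ge\frac12$, all $\theta\le\Theta/9$ are safe and no $\theta\ge C\Theta$ is safe, where $C$ is an absolute constant.
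- For every $p\ge\frac53$, each $\theta>\theta_p$ already fails on a problem of size three.
- As $p\to\infty$, safety is equivalent to the two conditions $\theta<\theta_p$ and $G(\theta)<0$. The error is at most $\exp(-\sqrt p)$ in the first condition and $o(1)$ in the second, uniformly in $n$.

Large exponents therefore do carry a cost, but in high dimension it is of order $\sqrt{p/\log p}$ rather than $p^3$. The dependence on $n$ remains $\sqrt n$. For large $p$, the cause of failure changes at $n\approx2p\log p$.

Several ingredients are known. Up to the factor $1/p$, the directions with $p\ge1$ are self-regular directions of Peng, Roos and Terlaky [10], who use them with damped steps. Our first counterexample exploits the slowness of Newton's method on degenerate pairs, studied by Monteiro and Wright [8]. The second is built around the triangular matrix that Murty [9] used against pivoting methods.

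Section 2 states the problem and Section 3 describes the algorithm. Section 4 contains the proofs and ends with the main theorems. Section 5 treats the exponents of [2] and [7], and Section 6 concludes.

Operations and inequalities on vectors are componentwise, and $e$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_r$ for the $\ell_r$-norm and $t_+=\max\{t,0\}$. A superscript $(k)$ is an iteration index, and a superscript $+$ marks the next iterate.

## 2. PROBLEM FORMULATION

Given $q\in\mathbb R^n$ and $M\in\mathbb R^{n\times n}$, we seek $(x,y)$ with
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\qquad xy=0 .$$
We assume that the problem is monotone, that is, $x^TMx\ge0$ for all $x$, and that it has a feasible pair with $x,y>0$. For each $\mu>0$, the system
$$y=Mx+q,\qquad xy=\mu e,\qquad x,y>0 \tag{2}$$
then has exactly one solution [4]. These solutions form the central path.

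## 3. THE POWER DIRECTIONS

Fix $p\ge\frac12$ and $0<\theta<1$, and write
$$m=2p,\qquad \beta=\sqrt{1-\theta},\qquad \rho=1-\beta,\qquad v=\sqrt{xy/\mu}.$$
Replace the centering equation in (2) by $(xy/\mu)^p=e$. Newton's method gives
$$\Delta y=M\Delta x,\qquad \frac{\Delta x}x+\frac{\Delta y}y=\frac{v^{-m}-e}{p}, \tag{3}$$
which is nonsingular whenever $x,y>0$.

**Algorithm 1.**

*Input:* $\epsilon>0$, $\theta\in(0,1)$, and a solution $(x^{(0)},y^{(0)})$ of (2) with $\mu=\mu_0$.

While $x^Ty>\epsilon$:

1. replace $\mu$ by $(1-\theta)\mu$;
2. solve (3);
3. replace $(x,y)$ by $(x+\Delta x,y+\Delta y)$.

**Definition 3.1.** The value $\theta$ is *safe* for $(p,n)$ if all iterates are positive for every monotone LCP of size $n$, every $\mu_0>0$ and every $\epsilon>0$.

Step $k$ leads from iterate $k$ to iterate $k+1$. With $\mu_k=\beta^{2k}\mu_0$, it uses $v^{(k)}=\sqrt{x^{(k)}y^{(k)}/\mu_{k+1}}$. In particular, $v^{(0)}=e/\beta$. Define
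$$s(t)=\frac{t^{1-m}-t}{m},\qquad h(t)=t+s(t),\qquad F(t)=\frac{h(t)}\beta .$$
The scaled directions $d_x=v\Delta x/x$ and $d_y=v\Delta y/y$ satisfy $d_x+d_y=2s(v)$. We put $g=(d_y-d_x)/2$.

The following facts follow by differentiation.

- The functions $s(t)$ and $h(t)/t$ are decreasing, $s(1)=0$, and $h(t)\ge h(1)=1$.
- On $[1,\infty)$, $h$ is nondecreasing, $s$ is 1-Lipschitz and $|s(t)|\le t/m$.
- The functions $u\mapsto s(\sqrt{1-u})$ and $u\mapsto h(\sqrt{1-u})-1$ are nondecreasing and convex on $[0,1)$ and vanish at $0$. Hence they are superadditive.

## 4. ANALYSIS OF THE ALGORITHM

We begin with the standard description of one step, as in [1, 11].

**Lemma 4.1.** *We have $\|g\|\le\|s(v)\|$. The next iterate is positive if and only if $|g|<h(v)$, and then*
$$\beta^2(v^+)^2=h(v)^2-g^2 . \tag{4}$$
*If $p\ge1$ and the iterates up to $k$ are positive, then*
$$(x^{(k)})^Ty^{(k)}\ge n\mu_0\max\{1-\theta,\,1-1/p\}^k . \tag{5}$$

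*Proof.* Monotonicity gives $\|s(v)\|^2-\|g\|^2=d_x^Td_y\ge0$. Also $x^+=x(h(v)-g)/v$ and $y^+=y(h(v)+g)/v$, which proves the criterion and (4). It follows that $(x^+)^Ty^+\ge\mu\sum_i\phi(v_i)$, where
$$\phi(t)=h(t)^2-s(t)^2=\Big(1-\frac1p\Big)t^2+\frac1p\,t^{2-m}. \tag{6}$$
For $p\ge1$ we have $\phi(t)\ge(1-1/p)t^2$, and $\phi(t)\ge1$ by the weighted AM–GM inequality. This gives (5). □

### 4.1. An explicit sufficient condition

In Sections 4.1 and 4.2 we assume $\theta<\theta_p$, which is equivalent to $\kappa:=1-m\rho>0$. The number $v_*=\kappa^{-1/m}$ satisfies
$$s(v_*)=-\rho v_*,\qquad \beta v_*=h(v_*)\ge1 .$$
The map $F$ sends $[1,v_*]$ into itself, and $F(t)\ge t$ there.

Let $\hat v$ be the projection of $v$ onto $[1,v_*]^n$. Then
$$s(v)=s(\hat v)+\ell-z,$$
where $\ell\ge0$ is supported on $\{i:v_i<1\}$ and $z\ge0$ is supported on $\{i:v_i>v_*\}$. Put $\chi_i=h(v_i)-1$ if $v_i<1$, and $\chi_i=0$ otherwise. Then $0\le\chi\le\ell$.

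A component can pass above $v_*$ only by overshooting from below $1$. The next lemma bounds the accumulated effect of all past overshoots.

**Lemma 4.2.** *Let $r>1$. Suppose that the iterates up to $k$ are positive and that $\|\chi^{(j)}\|_r\le\omega$ for $j<k$. Then $v^{(k)}\le(1+\omega)v_*e$ and $z^{(k)}\le v_*(\rho\omega e+u)$, where $u\ge0$ and*
$$\|u\|_\infty\le\frac{1+\omega}m,\qquad \|u\|_r^r\le\omega^r\sum_{l\ge1}l^{-r}.$$

*Proof.* For $t\ge1$, direct calculation gives
$$-s(v_*t)=v_*\big(\rho t+\kappa|s(t)|\big),\qquad \frac{F(v_*t)}{v_*}=t-\frac\kappa\beta|s(t)| . \tag{7}$$
Fix $i$ with $v_i^{(k)}>v_*$ and put $t_l=v_i^{(l)}/v_*$. Since $t_0\le1$, there is a last $j<k$ with $t_j\le1$. Because $F$ preserves $[1,v_*]$, we must have $v_i^{(j)}<1$. Thus $t_{j+1}\le1+\chi_i^{(j)}$.

For $j<l<k$, (4) and (7) give $t_{l+1}\le t_l-\kappa|s(t_l)|$. Also $\kappa|s(t_k)|\le t_k-1$. Hence $t_k\le1+\omega$ and
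$$(k-j)\,\kappa|s(t_k)|\le\sum_{l=j+1}^k\kappa|s(t_l)|\le\chi_i^{(j)}.$$
Set $u_i=\kappa|s(t_k)|$ for these indices $i$, and $u_i=0$ for the others. By (7), $z_i^{(k)}=v_*(\rho(t_k-1)+u_i)$. The bound on $\|u\|_\infty$ follows from $|s(t)|\le t/m$. Grouping the indices by their value of $j$ gives the bound on $\|u\|_r$. □

This yields a test for safety that involves only scalars.

**Lemma 4.3.** *Let $0<b<1$ and $\omega=h(b)-1$. If*
$$v_*^2\big((1+\omega)\rho\sqrt n+1.3\,\omega\big)^2+s(b)^2\le1-b^2, \tag{8}$$
*then $\theta$ is safe, and $x^{(k)}y^{(k)}\le(1+\omega)^2v_*^2\mu_ke$ for all $k$.*

*Proof.* We show by induction that iterate $k$ is positive, $\|\ell^{(k)}\|_1\le s(b)$ and $\|\chi^{(k)}\|_1\le\omega$. For $k=0$ both vectors vanish.

Assume the claim up to $k$. Apply Lemma 4.2 with $r=2$, noting that $\pi/\sqrt6<1.3$ and $|s(\hat v)|\le\rho v_*e$. It shows that $\|s(v^{(k)})\|^2$ is at most the left side of (8). Thus $\|g^{(k)}\|^2\le1-b^2<1$, and the next iterate is positive. By (4),
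$$\sum_i\big(1-(v_i^{(k+1)})^2\big)_+\le1-b^2 .$$
Superadditivity now gives both norm bounds at $k+1$. The last assertion follows from Lemma 4.2. □

### 4.2. The sharp sufficient condition

To reach the true threshold, we use the fact that consecutive steps involve the same matrix $M$.

**Lemma 4.4.** *Suppose that iterates $k-1$ and $k$ are positive, and that $\rho$, $\|s(v^{(k-1)})\|$ and $\|s(v^{(k)})\|$ are at most $A\le\frac12$. Then, with an absolute implied constant,*
$$\|g^{(k)}-g^{(k-1)}\|\le\|s(v^{(k)})-s(v^{(k-1)})\|+O(A^2).$$

*Proof.* Write $h=h(v^{(k-1)})$ and $g=g^{(k-1)}$. In the scaling of step $k-1$, the directions of step $k$ are
$$\tilde d_x=\beta d_x^{(k)}\sqrt{\frac{h-g}{h+g}},\qquad \tilde d_y=\beta d_y^{(k)}\sqrt{\frac{h+g}{h-g}} .$$
They differ from $d_x^{(k)}$ and $d_y^{(k)}$ by $O(A^2)$ in norm. Put $X=\tilde d_x-d_x^{(k-1)}$ and $Y=\tilde d_y-d_y^{(k-1)}$. Monotonicity, applied to $\Delta x^{(k)}-\Delta x^{(k-1)}$, gives $X^TY\ge0$. Hence $\|Y-X\|\le\|Y+X\|$, and the claim follows. □

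From now on, $D=\sqrt{(\log m)/m}$. In Lemmas 4.5 and 4.8, the symbols $O$ and $o$ refer to $m\to\infty$ with $\gamma$ fixed. They are uniform in $n$, $\theta$, the iteration index and the problem.

**Lemma 4.5.** *Let $\gamma>0$ and let $m$ be sufficiently large. If $\kappa\ge\exp(-\sqrt m)$ and*
$$mn\rho^2\le\log(m\log m)+2m\rho-\gamma,$$
*then $\theta$ is safe.*

*Proof.* Put $a=\rho v_*\sqrt n$. Since $v_*=1+O(m^{-1/2})$,
$$ma^2\le\log(m\log m)+2m\rho-\gamma+o(1),\qquad a\le(1+o(1))D. \tag{9}$$
Let $\lambda=\exp(-\gamma/3)$ and $\eta=1/(\sqrt m\log m)$. Call an entry $\ell_i>\eta$ a *spike*. The solution of $s(\sqrt{1-u_0})=\eta$ is $u_0=(1+o(1))D^2$. By (4), a spike in position $i$ requires $g_i^2>u_0$ in the preceding step.

We prove the following by induction on $k$.

- Iterate $k$ is positive, and the entries of $\ell^{(k)}$ that are not spikes sum to at most $4\eta$.
- The vector $\ell^{(k)}$ has at most one spike. If it has one, its size is at most $\lambda D$, and $\ell^{(k-1)}$ has none.

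This holds for $k=0$. Assume it up to $k$. Then $\|\chi^{(j)}\|_{3/2}\le\|\ell^{(j)}\|_1\le D$ for $j\le k$. Apply Lemma 4.2 with $r=\frac32$ and $\omega=D$. Since
$$\|u\|^2\le\|u\|_\infty^{1/2}\|u\|_{3/2}^{3/2}=O(m^{-1/2}D^{3/2}),$$
we obtain, for $j\le k$,
$$\|z^{(j)}\|=O(m^{-3/5}),\qquad \|s(v^{(j)})\|^2\le a^2+\|\ell^{(j)}\|^2+o(1/m)\le3D^2. \tag{10}$$
Thus iterate $k+1$ is positive. By convexity, the entries of $\ell^{(k+1)}$ that are not spikes sum to at most $3D^2\eta/u_0\le4\eta$. It remains to examine the spikes.

*Case 1: $\ell^{(k)}$ has no spike.* Then $\|g^{(k)}\|^2\le a^2+o(1/m)<2u_0$, so at most one spike appears. We have $s(t)\le t^{-m}/m$ for $t<1$. By (4) and (9), the size of the spike is therefore at most
$$\frac{\beta^m}m\big(1-\|g^{(k)}\|^2\big)^{-m/2}\le\frac1m\exp\Big(\frac{ma^2}2-m\rho+o(1)\Big)\le\lambda D .$$

*Case 2: $\ell^{(k)}$ has a spike in position $i$.* Then $\ell^{(k-1)}$ has none, and
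$$(1-o(1))D\le|g_i^{(k-1)}|\le\|g^{(k-1)}\|\le\|s(v^{(k-1)})\|\le(1+o(1))D .$$
Hence all other entries of $g^{(k-1)}$ are $o(D)$, and $\|s(\hat v^{(k-1)})\|\ge(1-o(1))D$. The entries of $-s(\hat v)$ lie in $[0,\rho v_*]$, so
$$\|s(\hat v^{(k-1)})+\rho v_*e\|^2\le a^2-\|s(\hat v^{(k-1)})\|^2=o(D^2).$$
By (4) and the properties of $F$, we have $\hat v^{(k)}\ge\hat v^{(k-1)}-2(g^{(k-1)})^2$. Consequently,
$$0\le s(\hat v^{(k)})+\rho v_*e\le s(\hat v^{(k-1)})+\rho v_*e+2(g^{(k-1)})^2 .$$
Together with (10), this gives $\|s(v^{(k)})-s(v^{(k-1)})\|\le(\lambda+o(1))D$. By Lemma 4.4,
$$|g_j^{(k)}|\le(\lambda+o(1))D<\sqrt{u_0}\qquad(j\ne i).$$
In position $i$ we have $h(v_i^{(k)})\ge1+\eta-O(D^2)$. Since $D^2=o(\eta)$, (4) gives $v_i^{(k+1)}>1$. Thus $\ell^{(k+1)}$ has no spike. □

### 4.3. Failure in dimension three

A pair with $y_i=x_i$ cannot shrink its product by a factor smaller than $1-\theta_p$ in one step. When $\theta>\theta_p$, such a pair falls behind the others, and we can use it to push one of them out of the orthant.

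**Lemma 4.6.** *If $p\ge\frac53$, $n\ge3$ and $\theta>\theta_p$, then $\theta$ is not safe.*

*Proof.* Independent equations $y_i=x_i$ can always be appended, so take $n=3$. Suppose that $\theta$ is safe. Put $\alpha=1/p\le\frac35$ and $\Lambda=(1-\alpha/2)/\beta>1$. Consider
$$y_1=x_1,\qquad y_2=w+x_2+x_3,\qquad y_3=q_3-x_2,\qquad\text{where } w=2(x_1-\zeta).$$
Here $x^TMx=(x_1+x_2)^2$. Write $\xi_i=\Delta x_i/x_i$, $\eta_i=\Delta y_i/y_i$ and $r_i=\xi_i+\eta_i=\alpha(v_i^{-m}-1)$. With $\phi$ as in (6),
$$\beta^2(v_i^+)^2=v_i^2(1+\xi_i)(1+\eta_i)=\phi(v_i)+v_i^2\xi_i\eta_i . \tag{11}$$
Since $\beta^m<0.37$, we have $-\alpha<r_i<-0.63\alpha$ whenever $v_i\ge1/\beta$.

Take $\mu_0=T^2$ and $x_1^{(0)}=T$. In this proof $T\to\infty$, with $p$ and $\theta$ fixed. The first pair evolves on its own, with
$$v_1^+=F(v_1),\qquad v_1^{(k)}\ge\Lambda^k/\beta,\qquad 0.7\le x_1^+/x_1\le1-0.3\alpha .$$
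Let $N$ be the first index with $x_1^{(N)}\le1/T$, and set $\zeta=(x_1^{(N)}+x_1^{(N+1)})/2$. Let $N_0$ be the first index with $x_1^{(N_0)}<5\zeta$. Then $N_0\to\infty$ and $0\le N-N_0=O(1)$.

Complete the starting point by $x_3^{(0)}=T^2$, $y_3^{(0)}=1$ and the root $x_2^{(0)}\in(0,1)$ of $x_2y_2=T^2$. This fixes $q_3=1+x_2^{(0)}$.

*Step 1: an invariant.* We claim that, for $k\le N_0$,
$$1\le v_3\le v_2\le v_1,\qquad v_2\ge1/\beta,\qquad x_2\le1\le y_3 .$$
This is true for $k=0$. Suppose it holds at some $k<N_0$, and put $\lambda=x_2/y_3\le1$ and $\nu=\Delta w/w$. Since $x_1\ge5\zeta$, we have $\frac58r_1\le\nu\le\frac12r_1$. Hence $r_2\le\nu\le r_2/2$, and also $r_2\le r_3\le0$. Solving (3) gives $\eta_3=-\lambda\xi_2$ and
$$-\xi_2=\frac{w(\nu-r_2)-x_2r_2+x_3(r_3-r_2)}{w+2x_2+(1+\lambda)x_3}\in\Big[0,\frac{|r_2|}{1+\lambda}\Big]. \tag{12}$$
Therefore $\xi_2,\eta_2,\xi_3\le0$ and $0\le\eta_3\le\alpha/2$. The functions $\phi$ and $F$ increase on $[1,\infty)$, so (4) and (11) preserve every claimed inequality except possibly $v_3\ge1$.

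For that one, put $c=(1-\frac32\alpha)/(1-\alpha)\in[\frac14,1)$. On this interval $\log(1/c)\le2(1-c)$. The weighted AM–GM inequality then gives
$$\beta^2(v_3^+)^2\ge(1-\alpha)c\,v_3^2+\alpha v_3^{2-m}\ge c^{1-\alpha}\ge\exp(-\alpha)>\beta^2 .$$

*Step 2: the first pair falls behind.* Fix $K$. For $k\le K$ we have $x_3\ge10^{-K}T^2$, $w\le2T$ and $x_2\le1$. Induction with (11) and (12) shows that $\xi_2,\eta_3\to0$ and $v_2^{(k)},v_3^{(k)}\to t_k$, where
$$t_0=1/\beta,\qquad t_{k+1}^2=\phi(t_k)/\beta^2\le\big((1-\alpha)t_k^2+\alpha\big)/\beta^2 .$$
Since $\Lambda^2>\max\{1,(1-\alpha)/\beta^2\}$, we have $t_K/\Lambda^K\to0$ as $K\to\infty$.

Moreover, $F(t)=\Lambda t\,(1+t^{-m}/(m-1))$. Hence the $j$-th iterate of $F$ is at most $C_0\Lambda^jt$ for $t\ge1$, with $C_0$ independent of $j$ and $t$. As $v_2^+\le F(v_2)$, we get
$$\limsup_{T\to\infty} v_2^{(N_0)}/v_1^{(N_0)}\le C_0t_K/\Lambda^K$$
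for every $K$. So this ratio tends to zero. At index $N_0$ we have $y_2\ge w\ge x_1$, and therefore
$$x_2\le x_1(v_2/v_1)^2=o(\zeta),\qquad x_3\le x_3y_3\le x_1^2=o(\zeta).$$

*Step 3: loss of positivity.* Suppose that at some index $k\in[N_0,N]$ we have $x_2,x_3=o(\zeta)$, with $v_2,v_3$ bounded away from zero. This is the case for $k=N_0$. Then $r_2$ and $r_3$ are bounded. Positivity gives $\xi_i<r_i+1$, so $x_2^+,x_3^+=o(\zeta)$.

If $k<N$, then $w$ is of exact order $\zeta$, and $w^+/w$ is bounded away from $0$ and $1$. Thus $1+\eta_2=w^+/w+o(1)$ and $\eta_3=o(1)$. By (11) and $1+r_3\ge\frac25$,
$$\beta^2(v_2^+)^2\ge(1+\eta_2)\phi(v_2),\qquad \beta^2(v_3^+)^2\ge(1-o(1))\phi(v_3).$$
Since $\phi\ge1$, the supposition holds at $k+1$.

After boundedly many steps we reach $y_2^{(N+1)}=w^{(N+1)}+o(\zeta)$. But $w^{(N+1)}\le-0.3\alpha\zeta$, which contradicts safety. □

### 4.4. Failure in high dimension

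Fix $1\le J<n$, $0\le c\le1$ and $d\ge0$. We call the first $J$ pairs *links* and write
$$\sigma_j=\frac{x_j+y_j}2,\quad \delta_j=\frac{y_j-x_j}2\quad(1\le j\le J),\qquad \sigma_0=\frac c{\sqrt{n-J}}\sum_{i>J}x_i .$$
Let $\mu_0=1$. All variables start at $1$, except that $x_1^{(0)}=\sqrt{1+d^2}-d$ and $y_1^{(0)}=\sqrt{1+d^2}+d$. The problem is
$$y_i=x_i\quad(i>J),\qquad \delta_j-\delta_j^{(0)}=\sigma_{j-1}-\sigma_{j-1}^{(0)}\quad(1\le j\le J). \tag{13}$$
Explicitly, $y_j=x_j+2\sum_{1\le l<j}x_l+2\sigma_0+q_j$ for $j\le J$. The leading block of $M$ is thus Murty's matrix [9].

The pairs $i>J$ share one value $\bar v_k$ of $v_i^{(k)}$, with $\bar v_0=F(1)$ and $\bar v_{k+1}=F(\bar v_k)$. Put $s_j=s(v_j)$, $f_j=\Delta\sigma_j/\sqrt\mu$ and $\varphi_j=\arcsin(\delta_j/\sigma_j)$. The next lemma shows that each link acts as a plane rotation.

**Lemma 4.7.** *Problem (13) is monotone. In step $k$ we have $f_0=c\sqrt{n-J}\,s(\bar v_k)$ and*
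$$g_j=f_{j-1}\cos\varphi_j-s_j\sin\varphi_j,\qquad f_j=f_{j-1}\sin\varphi_j+s_j\cos\varphi_j . \tag{14}$$
*For $n\ge2$, no $\theta\ge4p/\sqrt n$ is safe.*

*Proof.* For any displacement that preserves (13),
$$\Delta x^T\Delta y=\sum_{i>J}(\Delta x_i)^2-(\Delta\sigma_0)^2+(\Delta\sigma_J)^2\ge0$$
by the Cauchy–Schwarz inequality. The Newton directions are $\Delta x=\sqrt{\mu x/y}\,(s(v)-g)$ and $\Delta y=\sqrt{\mu y/x}\,(s(v)+g)$. This gives the value of $f_0$, and also
$$f_{j-1}=s_j\tan\varphi_j+\frac{g_j}{\cos\varphi_j},\qquad f_j=\frac{s_j}{\cos\varphi_j}+g_j\tan\varphi_j ,$$
which is (14).

Now take $J=1$, $c=1$ and $d=0$. By Lemma 4.1, step $0$ fails if $(1+\sqrt{n-1})(1-\beta^m)\ge m$. The left side is at least $\theta\sqrt n/2$. □

With four links we can match Lemma 4.5. We tune the problem so that $v_1=1$ at a moment when $|f_0|$ is almost maximal. The correction of each link then disturbs the next link more strongly.

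**Lemma 4.8.** *Let $0<\gamma\le\frac12$ and let $m$ be sufficiently large. If $m\rho\le1$ and*
$$mn\rho^2\ge\log(m\log m)+2m\rho+\gamma,$$
*then $\theta$ is not safe.*

*Proof.* Suppose that $\theta$ is safe. The hypotheses force $n\ge m\log m$. For $t\in[\gamma/4,3\gamma/4]$, define $a=(1+o(1))D$ by
$$ma^2=\log(m\log m)+2m\rho+t .$$
Use (13) with $J=4$ and $c=a/(\rho\sqrt{n-4})\le1$. In step $k$ we then have $f_0=-a\tau_k$, where $\tau_k=|s(\bar v_k)|/\rho$. Only indices $k\le\sqrt m$ will occur, so $\mu=1-o(1)$.

For $w\ge1$, the identity $F(w)/w=1+(w^{-m}-1+m\rho)/(m\beta)$ gives
$$F(w)\le w\Big(1+\frac{2w^{-m}}m\Big),\qquad F(w)^m\le w^m+7 . \tag{15}$$

*Part 1: the driving term.* The sequences $\bar v_k$ and $\tau_k$ are nondecreasing, and $\tau_0\ge(1-\exp(-m\rho))/(m\rho)>0.63$. We have $\bar v_{k+1}-1=O(\rho\log m)$. This follows from $\bar v_{k+1}\le v_*$ if $m\rho\le\frac12$, and from (15) otherwise.

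Now $\tau_k=\bar v_k-\beta(\bar v_{k+1}-\bar v_k)/\rho$. Hence $\tau_k\le\bar v_k$ and, by summation, $(k+1)(1-\tau_k)\le(\bar v_{k+1}-1)/\rho$. Therefore
$$0.63<\tau_k\le1+o(1),\qquad \tau_k=1+O\Big(\frac{\log m}{k+1}\Big). \tag{16}$$

*Part 2: tuning the first link.* For an integer $N$, put
$$d=\frac1{\log m}+a\sum_{k<N}\beta^{k+1}\tau_k,\qquad R(t,N)=\frac{2\bar v_1^{-m}}{\log m}\exp\Big(\frac{ma^2\tau_0^2}{2(1+d^2)}\Big).$$
Then $\delta_1$ decreases from $d$ to $\delta_1^{(N)}=1/\log m$. By (15), $1\le\bar v_1^m\le15$.

Let $t_0=\gamma/2$. For $N=\lceil m^{1/6}\rceil$ we have $R(t_0,N)\ge m^{0.19}>N$. For $N=\lceil c'/D\rceil$ with any fixed $c'>0$, we have $R(t_0,N)\le m^{1/2-c''}<N$ for some $c''>0$. Increasing $N$ by one changes $R$ by a factor $1+o(1)$.

Fix the least $N\ge m^{1/6}$ with $R(t_0,N)\le N$. By the preceding observations, $N=o(1/D)$, $d=o(1)$ and $R(t_0,N)=(1+o(1))N$. Varying $t$ changes $d$ by a factor $1+O(1/\log m)$, so
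$$R:=R(t,N)=(1+o(1))\,N\exp\big((t-t_0)\tau_0^2/2\big). \tag{17}$$

In step $0$, (14) gives $mg_1^2=ma^2\tau_0^2/(1+d^2)+o(1)$. Applying (4) twice, we find
$$s(v_1^{(1)})=\big(\tfrac12+o(1)\big)RD^2=o(D),\qquad (v_1^{(2)})^2=1+(1+o(1))RD^2 .$$
For $2\le k<N$, as long as $v_1^{(k)}\ge1$, we have $s_1=O(1/m)$, and hence
$$(v_1^{(k+1)})^2=(v_1^{(k)})^2-(\tau_k^2+o(1))D^2 . \tag{18}$$
By (16)–(18), the quantity $\min_{2\le k\le N}v_1^{(k)}$ is below $1$ at $t=\gamma/4$ and above $1$ at $t=3\gamma/4$. It is continuous in $t$, because all iterates are positive. Fix a value of $t$ at which it equals $1$. By (18), the minimum is attained at $k=N$, so $v_1^{(N)}=1$.

*Part 3: the other links before step $N+1$.* By Part 2 and (14), $f_1=o(D)$ in all steps $k\le N$. Choose $\nu=o(1)$ with $\nu\log m\to\infty$ and $f_1^2\le\nu D^2$ in these steps. We claim that
$$m^{-\nu}\le(v_j^{(k)})^m\le3\exp(m^\nu)+7k\qquad(j=2,3,4,\ \ k\le N+1). \tag{19}$$
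This holds for $k=0$. If it holds at some $k\le N$, then $|s_j|\le m^{\nu-1}$, and (14) gives
$$g_j^2\le f_1^2+s_2^2+s_3^2+s_4^2\le\tfrac32\nu D^2 .$$
The lower bound at $k+1$ now follows from (4). The upper bound follows from (15) if $v_j\ge1$. If $v_j<1$, it follows from $h(v_j)\le1+m^{\nu-1}$ and $\beta^{-m}\le3$.

In particular, $|v_j-1|$ and $|s_j|$ are at most $m^{-1+o(1)}$ for $j=2,3,4$. Since $\sigma_j^2=\mu v_j^2+\delta_j^2$, (13) shows that all four angles are $o(1)$ whenever $\delta_1=o(1)$ and $v_1,\dots,v_4=1+o(1)$. This will be the case through step $N+3$.

We need a finer estimate for $Z=m\log v_2$. In the steps $N-m^{1/10}\le k\le N$ we have $\delta_1=(1+o(1))/\log m$ and $s_1=O(1/m)$. By (14), $mg_2^2=(1+o(1))/\log m$. So $Z\ge-1$ after the first of these steps. By (4) and (15):

- if $-1\le Z\le2\log\log m$, then $Z$ increases by at most $O(1)$;
- if $Z>2\log\log m$, then $Z$ decreases by at least $1/(3\log m)$.

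Initially $Z\le m^{o(1)}$ by (19). Hence $Z=O(\log\log m)$ at index $N+1$, which gives $v_2^{(N+1)}=1+o(D^2)$.

*Part 4: amplification.* We apply (14) and (4) four more times.

In step $N$ we have $s_1=0$ and $mg_1^2=ma^2+o(1)$. Afterwards,
$$s_1=\frac{1+o(1)}m\exp\Big(\frac{ma^2}2-m\rho\Big)=(\lambda+o(1))D,\qquad \lambda=\exp(t/2).$$
Note that $\exp(\gamma/4)\le\lambda^2<\frac32$.

In step $N+1$ we have $g_1=O(D)$, $g_2=(\lambda+o(1))D$ and $g_3,g_4=o(D)$. Afterwards,
$$v_1=1+(\lambda+o(1))D,\qquad v_2^2=1-(\lambda^2+o(1))D^2,\qquad S:=s_2=m^{\lambda^2/2-1+o(1)}.$$
For $j=3,4$, the quantities $|v_j-1|$ and $|s_j|$ are still at most $m^{-1+o(1)}$. Moreover, $S=o(1)$, while $mS^2$ exceeds a fixed positive power of $m$.

In step $N+2$ we have $f_1,g_1=O(D)$, $g_3=(1+o(1))S$ and $g_2,g_4=o(S)$. Afterwards,
$$v_1,v_2\in[1,1+o(1)],\qquad v_3^2=1-(1+o(1))S^2,\qquad v_4^2=1+o(S^2).$$

In step $N+3$ we therefore have $f_2=o(1)$ and $s_3=\exp\big((\frac12+o(1))mS^2\big)$, whereas $|s_4|$ and $h(v_4)$ are at most $\exp(o(mS^2))$. Thus $g_4=(1+o(1))s_3>h(v_4)$. By Lemma 4.1, the next iterate is not positive, a contradiction. □

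### 4.5. Main results

Recall $\theta_p$, $G$ and $\Theta$ from (1).

**Theorem 4.9.** *For every $\gamma>0$ there is $p_0$ such that the following hold for all $p\ge p_0$, $n\ge3$ and $\theta\in(0,1)$.*

*(a) If $\theta\le\theta_p-\exp(-\sqrt p)$ and $G(\theta)\le-\gamma$, then $\theta$ is safe.*

*(b) If $\theta>\theta_p$ or $G(\theta)\ge\gamma$, then $\theta$ is not safe.*

*Proof.* We may assume $\gamma\le1$. Lemma 4.6 covers $\theta>\theta_p$, so let $m\rho\le1$. Since $\theta=\rho(2-\rho)$,
$$G(\theta)=mn\rho^2(1-\rho/2)^2-2m\rho-\log(m\log m)+o(1).$$
Part (b) follows from Lemma 4.8 with $\gamma/2$. In part (a) we have $mn\rho^2=O(\log m)$, so dropping the factor $(1-\rho/2)^2$ costs $o(1)$. Also $\theta_p-\theta\le2\kappa/m$, which gives $\kappa\ge\exp(-\sqrt m)$. Lemma 4.5 with $\gamma/2$ completes the proof. □

**Theorem 4.10.** *Let $p\ge\frac12$, $n\ge3$, $\theta\in(0,1)$ and $0<\epsilon<n\mu_0$.*

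*(a) Every $\theta\le\Theta/9$ is safe, and Algorithm 1 then stops within $\lceil\theta^{-1}\log(2n\mu_0/\epsilon)\rceil$ iterations. For $\theta=\Theta/9$ this number is*
$$O\Big(\Big(p+\sqrt{\frac{pn}{\log(1+2p)}}\Big)\log\frac{2n\mu_0}\epsilon\Big).$$

*(b) Let $0<\gamma<1$. If $p$ is large enough in terms of $\gamma$ alone, every $\theta\le(1-\gamma)\Theta$ is safe and no $\theta\ge(1+\gamma)\Theta$ is safe.*

*(c) There is an absolute constant $C$ such that no $\theta\ge C\Theta$ is safe. If $p\ge\frac53$, every safe $\theta$ requires at least $(2C\Theta)^{-1}\log(n\mu_0/\epsilon)$ iterations on every problem.*

*Proof.* (a) Put $L=\log(1+m)$ and $E=\sqrt{L/m}\le\sqrt{\log2}$, so that $\Theta=2\min\{1/m,E/\sqrt n\}$. From $\theta\le\frac29$ and $\rho=\theta/(1+\beta)$, we get
$$m\rho\le\tfrac18,\qquad \rho\sqrt n\le E/8,\qquad v_*\le\tfrac87 .$$
Take $b=\exp(-E^2/4)$. Then $b^2\ge1/\sqrt2$ and $1-b^2\ge b^2E^2/2$. The inequalities $\exp(L/4)-1\le\frac L4\exp(L/4)$ and $L\exp(L/2)\le m$ give
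$$\omega\le s(b)\le bE/4<0.21 .$$
Consequently,
$$v_*^2\big((1+\omega)\rho\sqrt n+1.3\omega\big)^2\le\Big(\frac87\Big)^2\Big(\frac{1.21}8+\frac{1.3}4\Big)^2E^2<0.3E^2<\frac7{16}b^2E^2\le1-b^2-s(b)^2 .$$
Lemma 4.3 gives safety and $(x^{(k)})^Ty^{(k)}\le2n\mu_0(1-\theta)^k$. The iteration bound follows.

(b) For large $p$, the inequality $\theta\le(1-\gamma)\Theta$ implies $\theta\le\theta_p-\exp(-\sqrt p)$ and $G(\theta)\le-1$. The inequality $\theta\ge(1+\gamma)\Theta$ implies $\theta>\theta_p$ or $G(\theta)\ge1$. Apply Theorem 4.9.

(c) For large $p$, use (b). For bounded $p$ we have $4p/\sqrt n=O(\Theta)$, and Lemma 4.7 applies. If $p\ge\frac53$, a safe $\theta$ is at most $\theta_p\le0.51$ by Lemma 4.6. Then $-\log(1-\theta)\le2\theta\le2C\Theta$, and (5) gives the lower bound. □

**Remark 4.11.** The proofs of safety use only that $\Delta x^T\Delta y\ge0$ on a linear space containing all the directions. They therefore also cover LO, the setting of [5]. Our counterexamples are LCPs, and we do not claim sharpness for LO.

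**Remark 4.12.** Lemma 4.3, and with it Theorem 4.10(a), does not need an exactly centered start. It suffices that the start is strictly feasible and that $\tilde v=\sqrt{x^{(0)}y^{(0)}/\mu_0}$ satisfies $\|(e-\tilde v^2)_+\|_1\le1-b^2$ and $\|(\tilde v-e)_+\|\le\omega$. In Lemma 4.2, one then allows $j=-1$ with $\chi^{(-1)}=(\tilde v-e)_+$.

## 5. NUMERICAL CONSEQUENCES

We now specialize to the two exponents compared in [7]. The values below come from our formulas or are quoted from [7]; no new computer experiments are reported.

**Example 5.1.** Let $n\ge100$. The bounds in Table 1 verify (8) for every $\theta$ up to the stated value. In both cases $(1+\omega)^2v_*^2\le1.2$.

*Tab. 1. Safe updates for $n\ge100$.*

| $p$ | $\theta$ | $b^2$ | $s(b)\le$ | $\omega\le$ | $\rho\sqrt n\le$ | $v_*\le$ |
|---|---|---|---|---|---|---|
| $5/3$ | $0.8/\sqrt n$ | 0.70 | 0.2039 | 0.0405 | 0.409 | 1.045 |
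| $5/2$ | $0.7/\sqrt n$ | 0.75 | 0.1824 | 0.0484 | 0.357 | 1.041 |

These updates are $7.2$ and about $34.6$ times those of [7] and [2], respectively. For $n=500$, $\mu_0=1$ and $\epsilon=10^{-4}$, they guarantee at most $429$ and $491$ iterations from a centered start. Table 3 of [7] reports $3097$ and $17065$ iterations with the earlier updates.

**Example 5.2.** For both exponents and all large $n$, no $\theta\ge1.5/\sqrt n$ is safe. By Lemma 4.7 we may assume $\theta<4p/\sqrt n$. Use (13) with $J=3$, $d=0$ and $c=1.5/(\theta\sqrt n)$. As $n\to\infty$, the first steps converge to those of the recursion
$$\Delta\delta_1=-\tfrac34,\qquad \sigma_j\Delta\sigma_j=\delta_j\Delta\delta_j+v_js(v_j),\qquad \Delta\delta_{j+1}=\Delta\sigma_j,\qquad v_j^2=\sigma_j^2-\delta_j^2 .$$
For $p=\frac52$, two steps give $\sigma_2=1$ and $\delta_2\approx1.166$, so $x_2<0$. For $p=\frac53$, two steps give $\delta_2\approx0.952$. The third gives $\sigma_3=1$ and $\delta_3\approx1.85$, so $x_3<0$.

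For large $n$, the largest safe updates of the two directions thus differ by a factor below $2.2$. The defaults compared in [7] differ by a factor of about $5.5$.

**Remark 5.3.** Inequality (5) accounts for the plateau in Table 4 of [7]. With $\mu_0=1$, $\epsilon=10^{-4}$ and $n=50,100,500,1000$, it requires, for any $\theta$,

- at least $15,16,17,18$ iterations for $p=\frac53$;
- at least $26,28,31,32$ iterations for $p=\frac52$.

These are exactly the eight counts reported there for Example 5.3 with $\theta=0.9$. Such an update is not safe, however. By Lemma 4.6, every $\theta>0.51$ for $p=\frac53$, and every $\theta>0.36$ for $p=\frac52$, fails on some problem of size three.

## 6. CONCLUSION

We have determined how the exponent in $\psi(t)=t^p$ limits a constant barrier update for the full-Newton step method on monotone LCPs with a centered start. The limit is known up to absolute constants for all $p\ge\frac12$ and $n\ge3$, and together with its lower-order terms as $p\to\infty$. One of its two branches comes from degenerate pairs that fall behind the barrier parameter. The other comes from corrections that grow as they pass from pair to pair.

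Two questions remain open. The first is the exact constant in front of $1/\sqrt n$ for a fixed exponent such as $\frac53$. The second is the threshold for LO, where a strictly complementary solution always exists.
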